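# The Exact Price of Learning a Local Kernel Metric for Off-Policy Evaluation in Contextual Bandits with Continuous Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study kernel-based importance sampling for deterministic policies with $d$-dimensional continuous actions. Lee et al. (2022) derived a state-dependent kernel metric from the true Hessian of the reward. We determine how close an estimator can come to the best state-dependent metric when it has only the logged data. For rewards that are concave in the action and for $k$ states, we construct an estimator whose mean squared error is within a factor $O(k^{(d-1)/(d+2)})$ of that of the best local metric with the best bandwidth. If the competing bandwidth may also depend on the state, the exponent becomes $\max\{\frac d{d+4},\frac{d-1}{d+2}\}$, with a transition at $d=4$. The bounds hold at every sample size $N$, require no differentiability, and contain no logarithms. We prove matching lower bounds for all estimators. For rewards that are $\alpha$-Hölder in a $D$-dimensional state, $0<\alpha\le1$, the same sharp bounds hold with $k\asymp N^{D/(2\alpha+D)}$.

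## 1 Introduction

A rule that prescribes drug doses or sets prices usually has to be assessed before it is used. Off-policy evaluation (OPE) does this from data logged under another policy. When the rule is deterministic and the actions are continuous, the log almost never contains the prescribed action. Kernel-based importance sampling (IS) therefore averages the rewards of nearby actions [2].

Lee et al. [1] observed that the meaning of "nearby" should depend on the state. Their Theorem 1 gives the Mahalanobis metric that minimizes an upper bound on the leading-order bias. Their Theorem 2 shows that this metric retains the isotropic mean squared error (MSE) rate $N^{-4/(d+4)}$, and gains a factor of order $d$ when all Hessians are indefinite. Both theorems use the true Hessian at every state. Their appendix allows a Hessian estimate of prescribed accuracy, but does not address what can be learned from $N$ observations.

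The difficulty is that the policy value averages over states, so it can be estimated more accurately than the reward at any single state. The best kernel then works at a scale that the data from one state cannot resolve. Solving a separate problem at each of $k$ states and adding the errors loses a factor $k$ in the MSE bound.

We find the smallest possible loss for concave rewards. Put

$$\gamma_1=\frac{d-1}{d+2},\qquad \gamma_2=\max\Big\{\frac d{d+4},\frac{d-1}{d+2}\Big\}.$$

Theorem 1 gives one data-driven estimator that is simultaneously

- within a constant of the isotropic kernel, or of another supplied metric, at its best bandwidth;
- within $O(k^{\gamma_1})$ of the best local metric with a common bandwidth, the class studied in [1];
- within $O(k^{\gamma_2})$ of the best local metric with a local bandwidth.

The competitors minimize the exact finite-sample MSE over metric and bandwidth jointly. Such joint optimization was left as future work in [1]. Theorem 2 shows that no estimator improves either power of $k$. Proposition 1 settles the same question for uniformly indefinite Hessians, where the answer is different.

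## 2 Related Work

Kallus and Zhou [2] analyzed the isotropic kernel-based IS estimator, and Su et al. [3] selected its bandwidth by Lepski's method. Kallus and Uehara [4] gave doubly robust versions. Mou et al. [5] proved instance optimality when the reward lies in a given reproducing kernel Hilbert space. The metric of [1] comes from Noh et al. [7] and was carried over to reinforcement learning in [6]. These works do not bound a learned local metric against the best one.

In density estimation, Terrell and Scott [8] studied optimal bandwidth matrices, including bias cancellation at saddle points. Sain and Scott [9] studied bandwidths with exactly zero bias, an idea we use in Proposition 1. The closest earlier question to ours is that of Devroye and Lugosi [10]. They showed that no data-driven variable bandwidth stays within a constant of the best one in $L^1$. For the OPE problem we obtain the exact order of the corresponding ratio.

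For estimation at a single point, Goldenshluger and Lepski [11] adapt to an unknown orientation with a logarithmic loss. Serdyukova [12] shows that such a loss is necessary over anisotropic smoothness classes. Cai and Low [13] and Cai, Low and Xia [14] avoid logarithms for univariate convex functions, and Datta et al. [15] construct multivariate confidence bands with axis-aligned kernels. We borrow from [13, 14] the device of estimating the bias by comparing a kernel with its half-size copy.

Our lower bound uses the second-moment method for mixtures, as in sparse functional estimation [16]. It also uses the near-orthogonality of oscillating ridge functions, familiar from ridgelet theory [17].

## 3 Preliminaries

### 3.1 Problem Setting

We observe $N$ independent copies $(s_i,a_i,r_i)$ of a state $s\in\mathcal S\subset\mathbb R^D$, an action $a\in\mathbb R^d$ drawn from a known density $\pi_b(\cdot|s)$, and a reward $r$. The state distribution is unknown. For a deterministic target policy $\pi$, write

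$$u=a-\pi(s),\qquad f(s,u)=\mathbb E[r\mid s,a=\pi(s)+u].$$

The policy value is $\rho=\mathbb Ef(s,0)$. Let $B$ be the closed unit ball of $\mathbb R^d$. Other radii are covered by rescaling.

**Assumption 1.** There are positive constants $p_0,p_1,R,\sigma_0$ such that, whenever $u\in B$,

$$p_0\le\pi_b(a|s)\le p_1,\qquad \mathbb E[e^{|r|/R}\mid s,a]\le2,\qquad \operatorname{Var}(r\mid s,a)\ge\sigma_0^2 .$$

**Assumption 2.** For every $s$, the function $f(s,\cdot)$ is concave on $B$.

The quadratic, absolute error and Warfarin reward functions in [1] are all concave in the action. If the Hessian is only bounded above by $KI$ with $K$ known, one can work with $r-K\|u\|^2/2$. This reward has the same policy value, and the benchmarks below then refer to it.

The bias of a symmetric kernel depends only on

$$g(s,u)=f(s,0)-\tfrac12\{f(s,u)+f(s,-u)\}.$$

Under Assumptions 1 and 2, $g(s,\cdot)$ is even and convex, $g(s,0)=0$, and $0\le g\le2R$.

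**Assumption 3.** For a known integer $1\le k\le N$, a known partition of $\mathcal S$ into at most $k$ cells satisfies

$$|g(s,u)-g(s',u)|\le\Lambda\sqrt{k/N}\qquad\text{for }u\in B\text{ and }s,s'\text{ in the same cell}.$$

We consider two classes of problems satisfying Assumptions 1 and 2. Both satisfy Assumption 3 with $\Lambda$ independent of $N$ and $k$.

- **The class $\mathcal P_{\mathcal S}$** places no restriction on how the reward depends on the state. Here $k=\min\{|\mathcal S|,N\}$. If $|\mathcal S|\le N$, the cells are singletons. Otherwise there is one cell and $\Lambda=2R$.
- **The class $\mathcal P_\alpha$**, for $0<\alpha\le1$, has $\mathcal S=[0,1]^D$ and $|f(s,u)-f(s',u)|\le\Lambda_0\|s-s'\|^\alpha$ for $u\in B$, with $\Lambda_0>0$. The cells are the $k=n_0^D$ cubes of side $1/n_0$, where $n_0=\lfloor N^{1/(2\alpha+D)}\rfloor$.

Constants $c,C$, and those implicit in $\asymp$, depend only on $d$ and the fixed parameters of the assumptions or class. They never depend on $N$, $k$ or the particular reward.

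### 3.2 Mahalanobis Metrics and Kernel-Based IS

All ellipsoids are centered at zero. For $E=LB$ with $L$ invertible, let $|E|=|\det L|$ be its volume relative to $B$. A metric $A\succ0$ with $\det A=1$ and a bandwidth $h$ correspond to $E=\{u:u^\top Au\le h^2\}$, which has $|E|=h^d$. For $E\subset B$, define

$$X_i(E)=\frac{\mathbf 1\{u_i\in E\}\,r_i}{\operatorname{Leb}(E)\,\pi_b(a_i|s_i)},\qquad b(s,E)=\frac1{\operatorname{Leb}(E)}\int_Eg(s,u)\,du .$$

Assumption 1 gives, for every $m\ge2$,

$$\mathbb E[X_i(E)\mid s_i]=f(s_i,0)-b(s_i,E),\qquad \mathbb E[|X_i(E)|^m\mid s_i]\le C_m|E|^{1-m},\tag{1}$$

and $\operatorname{Var}(X_i(E)\mid s_i)\ge c/|E|$.

A *field* is a measurable assignment of an ellipsoid $F(s)\subset B$ to each state. Its IS estimator $\hat\rho_F=N^{-1}\sum_iX_i(F(s_i))$ therefore satisfies

$$\operatorname{MSE}(\hat\rho_F)\asymp\big(\mathbb E\,b(s,F(s))\big)^2+\frac1N\,\mathbb E\frac1{|F(s)|}.\tag{2}$$

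### 3.3 Benchmarks

Fix a reference metric $A_0(s)$ in advance, such as the identity or the output of the algorithm of [1] on separate data. Let $\mathrm{OPT}_\ell$ be the infimum of $\operatorname{MSE}(\hat\rho_F)$ over the following fields.

| Benchmark | Metric | Bandwidth |
|---|---|---|
| $\mathrm{OPT}_0$ | $A_0(s)$ | any constant $h$ |
| $\mathrm{OPT}_1$ | any $A(s)$ | any constant $h$ |
| $\mathrm{OPT}_2$ | any $A(s)$ | any $h(s)$ |

The competing fields may depend on the true reward and may vary arbitrarily within cells. In particular, $\mathrm{OPT}_1$ includes the Hessian metric of [1] at every bandwidth for which its ellipsoids lie in $B$.

Using the uniform kernel loses only a constant. Every state-dependent even probability kernel on $B$, including a truncated Gaussian, has MSE at least $c\,\mathrm{OPT}_2$ for concave rewards (Appendix A.3).

The *price of learning* on a class $\mathcal P$ is

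$$\operatorname{Price}_\ell(\mathcal P)=\inf_{\tilde\rho}\,\sup_{P\in\mathcal P}\frac{\operatorname{MSE}_P(\tilde\rho)}{\mathrm{OPT}_\ell(P)},$$

where the infimum is over all estimators.

For lower bounds, fix a $C^\infty$ density $p$ that is supported in $2B$ and positive on $B$. We take the constants of Assumption 1 to be loose enough to allow $u\sim p$ and rewards in $\{-1,1\}$ with mean in $[-\frac12,\frac12]$.

## 4 Learning a Local Metric for Kernel-Based IS

### 4.1 The Price of Learning

We start with indefinite Hessians, the favorable case in [1]. Here the best metric attains the parametric rate, but no estimator can follow it uniformly, even with one state.

**Proposition 1.** *Let $d\ge2$ and $0<\lambda\le\min\{K,1/8\}$. Let $\mathcal P_\pm$ consist of the problems satisfying Assumption 1 in which, for all $s$:*

- *$f(s,\cdot)$ is $C^2$ on $B$, and $H(s)=\nabla_u^2f(s,0)$ has operator norm at most $K$;*
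- *$H(s)$ has an eigenvalue at least $\lambda$ and an eigenvalue at most $-\lambda$;*
- *$\|\nabla_u^2f(s,u)-H(s)\|\le\lambda/2$ on $B$.*

*Then $\mathrm{OPT}_1\asymp\mathrm{OPT}_2\asymp1/N$ throughout $\mathcal P_\pm$, and $\operatorname{Price}_\ell(\mathcal P_\pm)\asymp N^{d/(d+4)}$ for $\ell=1,2$.*

The proof rotates an ellipsoid until its bias changes sign, and then applies a two-point bound (Appendix B.1). Concavity rules out this cancellation and leads to our main result.

**Theorem 1.** *Under Assumptions 1–3, the estimator $\hat\rho$ of Algorithm 1 satisfies, for every $N$,*

$$\operatorname{MSE}(\hat\rho)\le C\min\big\{\mathrm{OPT}_0,\;k^{\gamma_1}\mathrm{OPT}_1,\;k^{\gamma_2}\mathrm{OPT}_2\big\}.$$

The proof (Appendix B.2) rests on a geometric fact. Suppose $\hat E$ is nearly optimal at the accuracy available in one cell. Then any ellipsoid of small bias and volume $h|\hat E|$ contains a constant multiple of $h\hat E$, whatever its orientation. Shrinking $\hat E$ thus adds bias only at states where the competing ellipsoid is small. The competitor's variance limits the number of those states.

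**Theorem 2.** *Let $\mathcal P$ be $\mathcal P_{\mathcal S}$ or $\mathcal P_\alpha$, with $k$ as in Section 3.1. Then $\operatorname{Price}_\ell(\mathcal P)\ge ck^{\gamma_\ell}$ for $\ell=1,2$. Together with Theorem 1, this gives*

$$\operatorname{Price}_\ell(\mathcal P_{\mathcal S})\asymp\min\{|\mathcal S|,N\}^{\gamma_\ell},\qquad \operatorname{Price}_\ell(\mathcal P_\alpha)\asymp N^{\gamma_\ell D/(2\alpha+D)}.$$

The proof hides randomly oriented ridges in the cells (Appendix B.3). Placing them in half of the cells gives the exponent $(d-1)/(d+2)$. Placing them in a small fraction of the cells also hides where a small bandwidth is needed, and gives $d/(d+4)$. The second obstruction is the stronger one exactly when $d<4$.

### 4.2 Algorithm

Define the contrast $Y_i(E)=2\{X_i(E/2)-X_i(E)\}$. Convexity gives $0\le b(s,E/2)\le b(s,E)/2$, so

$$b(s_i,E)\le\mathbb E[Y_i(E)\mid s_i]\le2b(s_i,E).\tag{3}$$

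Call two ellipsoids *close* if each lies in twice the other. Take a maximal family of ellipsoids in $B$ with no two close, and halve each member to obtain a net $\mathcal N$. By maximality, every ellipsoid $E\subset B$ has an $E^\circ\in\mathcal N$ with $E/4\subset E^\circ\subset E$. Ties below are broken in a fixed order.

**Algorithm 1.**

1. **Form blocks.** Cut the indices in each cell, in their original order, into blocks of size $\lceil N/k\rceil$ and at most one smaller block. There are at most $2k$ blocks $J_j$, of sizes $n_j\le2N/k$. Split each into two parts whose sizes differ by at most one. Let $I$ be the union of the first parts and $I'$ the union of the second parts.

2. **Learn shapes on $I'$.** If $n_j=1$, set $\hat E_j=B$. Otherwise let $\hat E_j$ minimize
$$\Big(\frac1{|J_j\cap I'|}\sum_{i\in J_j\cap I'}Y_i(E)\Big)_++(n_j|E|)^{-1/2}$$
over $E\in\mathcal N$ with $|E|\ge4^{-d}/n_j$.

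3. **Form candidates.** At each level $\tau\in\{2^l\sqrt N:l=0,1,\dots\}$, form three lists $(E_i)_{i\in I}$. For $i\in J_j$, the ellipsoid $E_i$ is
   - type 0: the ellipsoid with metric $A_0(s_i)$ and volume $N/\tau^2$;
   - type 1: the multiple of $\hat E_j$ with volume $\min\{|\hat E_j|,\,N/\tau^2\}$;
   - type 2: the multiple of $\hat E_j$ with volume $\min\{k^{-\gamma_2}|\hat E_j|,\,kn_j/\tau^2\}$.

   Retain a list if all $E_i\subset B$ and $\sum_{i\in I}|E_i|^{-1}\le3\tau^2$.

4. **Select on $I$.** In each retained list, replace every $E_i$ of volume less than $1/\tau$ by $B$. Choose the list minimizing $\big(\sum_{i\in I}Y_i(E_i)\big)_++\tau$, and set $\hat S=\sum_{i\in I}X_i(E_i)$.

5. **Cross-fit.** Repeat steps 2–4 with $I$ and $I'$ exchanged to obtain $\hat S'$. Return $\hat\rho=(\hat S+\hat S')/N$.

For fixed $d$, the search in step 2 has size polynomial in $n_j$ (Appendix A.2). The minimum in step 4 exists because the criterion is at least $\tau$, and types 1 and 2 are retained at all large levels. The algorithm does not use the constants in the assumptions.

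## 5 Examples

The optimal exponents in several dimensions are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|---|
| $\gamma_1$ | 0 | 1/4 | 2/5 | 1/2 | 4/7 | 3/4 |
| $\gamma_2$ | 1/5 | 1/3 | 3/7 | 1/2 | 4/7 | 3/4 |

**Absolute error.** Let $f(s,u)=-|\theta(s)^\top u|$ for an unknown unit vector $\theta(s)$, with noise as in Assumption 1. For constant $\theta$ this is the absolute error reward of [1]. Its Hessian does not exist at the target action, and the benefit of metric learning was supported there only by experiments.

By (2), the best isotropic MSE has order $N^{-2/(d+2)}$. An ellipsoid with semi-axis $N^{-1/3}$ along $\theta(s)$ and all other semi-axes equal to one gives $\mathrm{OPT}_1\le CN^{-2/3}$. For a scalar state in $[0,1]$ and Lipschitz $\theta$, we have $k\asymp N^{1/3}$, so Theorem 1 gives

$$\operatorname{MSE}(\hat\rho)\le CN^{-(d+5)/(3d+6)}.$$

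This is polynomially faster than the isotropic rate for every $d\ge2$.

**Tolerance bands.** The Warfarin reward in [1] is flat on a band of acceptable doses. For $f(s,u)=-(|\theta(s)^\top u|-h)_+$ with $0<h\le1$, an ellipsoid inside the band has zero bias, so $\mathrm{OPT}_1\le C/(Nh)$. The hard problems in Theorem 2 are ridges with such a flat band.

## 6 Conclusion

We determined, up to constants, the price of learning a local kernel metric for concave rewards, with either a common or a local bandwidth. The result covers finite state spaces, Hölder dependence on the state, and unrestricted dependence on the state.

The action dimension is fixed throughout, and we do not track how the constants grow with it. The price is a worst-case ratio, so particular rewards can be easier. Smoothness $\alpha>1$ in the state and unknown behavior policies are not treated.

## Appendix A Derivation Details

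### A.1 Geometry of Nearly Optimal Ellipsoids

Let $G$ be bounded, even and convex on $B$, with $G(0)=0$. Let $b(E)$ be its average over $E$. If $U$ is uniform on $B$, then $L\mapsto b(LB)=\mathbb EG(LU)$ is convex on $\{\|L\|\le1\}$ and vanishes at zero. It follows that

$$b(hE)\le h\,b(E)\quad(0<h\le1),\qquad E\subset F\ \Longrightarrow\ b(E)\le b(F).\tag{4}$$

For the second statement, write $F=LB$ and $E=LWB$ with $0\prec W\preceq I$. Then $W$ is a convex combination of orthogonal matrices $O$, and $LOB=F$ for each of them.

For $n\ge1$, put

$$\sigma(E)=(n|E|)^{-1/2},\qquad \epsilon=\inf_{E\subset B}\{b(E)+\sigma(E)\}\ge n^{-1/2}.$$

Call $E\subset B$ *$t$-good* if $b(E)+\sigma(E)\le t\epsilon$.

**Lemma 1.** *Let $t\ge1$ and $M=(4t)^{d+2}$. If $E$ is $t$-good, then $\epsilon\le M\sigma(E)$. If also $F\subset B$ is an ellipsoid with $b(F)\le t\epsilon$, then*

$$\frac{|F|}{M|E|}\,E\subset F\subset ME.$$

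*Proof.* By (4), $b(E/(2t))\le\epsilon/2$. Hence $(2t)^{d/2}\sigma(E)=\sigma(E/(2t))\ge\epsilon/2$, which proves the first claim.

Write $E=LB$ and $F=LWB$, where $W\succ0$ has eigenvalues $w_1,\dots,w_d$. By convexity, $Q=L(I+W)B/(4t)$ lies in $B$ and has $b(Q)\le\epsilon/2$. Therefore $\sigma(Q)\ge\epsilon/2\ge\sigma(E)/(2t)$, that is, $|Q|\le4t^2|E|$. This gives

$$\prod_i(1+w_i)\le4t^2(4t)^d\le M.$$

Each $w_i$, and each product of $d-1$ of them, is thus at most $M$. Since $\prod_iw_i=|F|/|E|$, every $w_i$ lies between $|F|/(M|E|)$ and $M$. ∎

### A.2 Size of the Net

For any ellipsoid $E$ and $M\ge1$, at most $(1+2M^4)^{d(d+1)/2}$ members of $\mathcal N$ lie between $E/M$ and $ME$.

To see this, choose coordinates in which $E$ is the unit ball. Each such member is the image of $E$ under $\Sigma^{1/2}$, where $M^{-2}I\preceq\Sigma\preceq M^2I$. If $\|\Sigma-\Sigma'\|\le M^{-2}$, then $\Sigma\preceq2\Sigma'$ and $\Sigma'\preceq2\Sigma$, so the two ellipsoids are close. Distinct members are therefore $M^{-2}$-separated in a norm ball of radius $M^2$ and dimension $d(d+1)/2$. Comparing volumes gives the bound.

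By Lemma 1, at most $Ct^C$ members of $\mathcal N$ are $t$-good. Also, an ellipsoid in $B$ of volume at least $v$ contains $vB$. The search in step 2 therefore has polynomial size.

### A.3 Other Kernels

Let $K_s$ be an even probability density on $B$, and put $\beta(s)=\int K_s(u)g(s,u)\,du$. As in (2), its IS estimator has MSE at least $(\mathbb E\beta(s))^2+cN^{-1}\mathbb E\int K_s^2$.

The symmetric convex set $\{u\in B:g(s,u)\le2\beta(s)\}$ has $K_s$-mass at least $1/2$. By Cauchy–Schwarz, its Lebesgue measure is at least $1/(4\int K_s^2)$. John's theorem says that a symmetric convex body lies between some ellipsoid $E$ and $\sqrt d\,E$. Hence some $F\in\mathcal N$ has $b(s,F)\le2\beta(s)$ and $|F|^{-1}\le C\int K_s^2$.

Taking the first such member of the countable set $\mathcal N$ defines a measurable field. By (2), its MSE is at most $C$ times that of the kernel $K_s$.

## Appendix B Proofs

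### B.1 Proof of Proposition 1

The uniform law on $\Sigma^{1/2}B$ has covariance $\Sigma/(d+2)$. Taylor's theorem therefore gives

$$\big|2(d+2)\,b(s,\Sigma^{1/2}B)+\operatorname{tr}(H(s)\Sigma)\big|\le\tfrac\lambda2\operatorname{tr}\Sigma .$$

Choose measurable unit eigenvectors $z_+(s),z_-(s)$ for the largest and smallest eigenvalues of $H(s)$. For $0\le t\le\pi/2$, set

$$z_t=z_+\cos t+z_-\sin t,\qquad \Sigma_t=\tfrac12\Big(z_tz_t^\top+\frac\lambda{4dK}I\Big).$$

The ellipsoids $\Sigma_t^{1/2}B$ lie in $B$, and their volume is a positive constant independent of $s$ and $t$. We have $\frac\lambda2\operatorname{tr}\Sigma_t\le5\lambda/16$, while $\operatorname{tr}(H\Sigma_0)\ge3\lambda/8$ and $\operatorname{tr}(H\Sigma_{\pi/2})\le-3\lambda/8$.

The average bias is continuous in $t$ and changes sign, so it vanishes for some $t$. By (2), $c/N\le\mathrm{OPT}_2\le\mathrm{OPT}_1\le C/N$.

The isotropic kernel with $h=N^{-1/(d+4)}$ has MSE at most $Ch^4$. This proves the upper bound on the price.

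For the lower bound, take $u\sim p$ and rewards $\pm1$ with mean

$$f_0(u)=\tfrac\lambda2(u_1^2-u_2^2)\qquad\text{or}\qquad f_1(u)=f_0(u)+c_0h^2\phi(u/h).$$

Here $\phi$ is smooth, supported in $B$, and equal to one near zero. For small $c_0$, both problems lie in $\mathcal P_\pm$. The Kullback–Leibler (KL) divergence between the two samples is at most $Cc_0^2Nh^{d+4}\le1/2$, so their total variation distance is at most $1/2$. The values differ by $c_0h^2$. Every estimator therefore errs by at least $c_0h^2/2$ with probability at least $1/4$ on one of the two problems. Its ratio to $\mathrm{OPT}_\ell$ there is at least $cNh^4=cN^{d/(d+4)}$. ∎

### B.2 Proof of Theorem 1

We use Rosenthal's inequality [18]: for independent centered variables $\xi_i$ and $m\ge2$,

$$\mathbb E\Big|\sum_i\xi_i\Big|^m\le C_m\Big\{\Big(\sum_i\mathbb E\xi_i^2\Big)^{m/2}+\sum_i\mathbb E|\xi_i|^m\Big\}.$$

Until the last paragraph we condition on all states. Write $b_i(E)=b(s_i,E)$ and $S=\sum_{i\in I}f(s_i,0)$. The symbol $\|\cdot\|_m$ denotes the $L^m$ norm under the current conditioning.

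Let $G_j$ be the average of $g(s_i,\cdot)$ over $J_j\cap I'$, or over $J_j$ if $n_j=1$. Define $\bar b_j,\sigma_j,\epsilon_j$ as in Appendix A.1, with $G=G_j$ and $n=n_j$. Assumption 3 and $n_j\le2N/k$ give, with $C_1=\sqrt2\Lambda$,

$$|b_i(E)-\bar b_j(E)|\le C_1n_j^{-1/2}\le C_1\epsilon_j\qquad(i\in J_j).\tag{5}$$

**Lemma 2.** *The variable $Z_j=\{\bar b_j(\hat E_j)+\sigma_j(\hat E_j)\}/\epsilon_j\ge1$ satisfies $\mathbb EZ_j^m\le C_m$ for every $m\ge1$.*

*Proof.* Drop the index $j$. If $n=1$, then $\epsilon\ge1$ and $Z\le2R+1$. Suppose $n\ge2$, so that $|J\cap I'|\ge n/3$.

Take a 2-good ellipsoid. If its volume is less than $1/n$, then $\epsilon>1/2$ and $B$ is $(4R+2)$-good. In either case there is a $C$-good ellipsoid of volume at least $1/n$. By (4), its net approximation $E^\circ$ is $C$-good, and $E^\circ$ is allowed in step 2.

Let $T(E)$ be the criterion of step 2, and let $\zeta_E$ be the centered average of the contrasts. For allowed $E$ we have $\sigma(E)\le2^d$. Hence (1) and Rosenthal's inequality give $\|\zeta_E\|_m\le C_m\sigma(E)$. By (3),

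$$\max\{\sigma(E),\ \bar b(E)+\sigma(E)-|\zeta_E|\}\le T(E)\le2\bar b(E)+\sigma(E)+|\zeta_E|.$$

Let $t\ge4$. Markov's inequality gives $\mathbb P(T(E^\circ)>\sqrt t\,\epsilon)\le C_mt^{-m/2}$.

If $T(E^\circ)\le\sqrt t\,\epsilon$ and $Z>t$, then for some $l\ge0$ an allowed $E$ satisfies

$$T(E)\le\sqrt t\,\epsilon,\qquad 2^lt\epsilon<\bar b(E)+\sigma(E)\le2^{l+1}t\epsilon.$$

This forces $|\zeta_E|\ge2^{l-1}t\epsilon\ge2^{l-1}\sqrt t\,\sigma(E)$. By Appendix A.2, at most $C(2^lt)^C$ members of the net are $2^{l+1}t$-good, with $C$ independent of $m$. A union bound yields, for all large $m$,

$$\mathbb P(Z>t)\le C_mt^{-m/2}+C_m\sum_{l\ge0}(2^lt)^C(2^l\sqrt t)^{-m}\le C_mt^{C-m/2}.$$

Since $m$ is arbitrary, all moments are bounded. ∎

**Lemma 3.** *Condition also on the observations in $I'$. For every list $(E_i)$ retained in step 3 at level $\tau$,*

$$\|\hat S-S\|_2\le C\Big(\tau+\sum_{i\in I}b_i(E_i)\Big).$$

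*Proof.* In a list of level $\tau$, step 4 replaces at most $3\tau$ ellipsoids. This raises the total bias by at most $6R\tau$. Afterwards, $\sum_i|E_i|^{-1}\le3\tau^2$ and $|E_i|^{-1}\le\tau$ for all $i$.

Index the modified lists by $\kappa$. Denote their levels by $\tau_\kappa$, their total biases by $\mathsf b_\kappa$, and their criteria by $T_\kappa$. Let $\xi_\kappa$ and $\zeta_\kappa$ be the centered sums of the $X_i(E_i)$ and of the $Y_i(E_i)$. By (1) and Rosenthal's inequality, both have $L^m$ norm at most $C_m\tau_\kappa$. By (3),

$$\max\{\tau_\kappa,\ \mathsf b_\kappa-|\zeta_\kappa|\}\le T_\kappa\le2\mathsf b_\kappa+\tau_\kappa+|\zeta_\kappa|.$$

Let $*$ index the list in the statement and put $\Theta=\mathsf b_*+\tau_*$. Then $\|T_*\|_6\le C\Theta$. The selected index $\hat\kappa$ satisfies

$$\tau_{\hat\kappa}\le T_*,\qquad |\hat S-S|\le T_*+|\zeta_{\hat\kappa}|+|\xi_{\hat\kappa}|.$$

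By the Cauchy–Schwarz and Markov inequalities,

$$\mathbb E(|\zeta_{\hat\kappa}|+|\xi_{\hat\kappa}|)^2\le C\sum_\kappa\tau_\kappa^2\,\mathbb P(T_*\ge\tau_\kappa)^{1/2}\le C\sum_\kappa\tau_\kappa^2\min\{1,(\Theta/\tau_\kappa)^3\}\le C\Theta^2.$$

The last step uses that there are at most three lists at each dyadic level. ∎

**Comparison with a field.** Fix a field $F$ and put $F_i=F(s_i)$. Define

$$\beta_j=\sum_{i\in J_j}b_i(F_i),\qquad V_j=\sum_{i\in J_j}\frac1{|F_i|},\qquad \omega=\sum_j\beta_j+\Big(\sum_jV_j\Big)^{1/2}\ge\sqrt N.$$

Define also

$$e_j=n_j\sigma_j(\hat E_j)=(n_j/|\hat E_j|)^{1/2},\qquad \hat V=\sum_je_j^2.$$

For $i\in J_j$, (5) and $|F_i|\le1$ give $\epsilon_j\le b_i(F_i)+C(n_j|F_i|)^{-1/2}$. Summing over the block and applying Cauchy–Schwarz, we obtain $n_j\epsilon_j\le\beta_j+C\sqrt{V_j}$. Since $e_j\le Z_jn_j\epsilon_j$, Lemma 2 implies

$$\mathbb E\hat V\le C\omega^2.\tag{6}$$

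Put $t_j=Z_j+C_1$ and $M_j=(4t_j)^{d+2}$. By Lemma 2, each moment of $M_j$ is bounded by a constant. The key estimate is that, for $i\in J_j$ and $0<h\le1$,

$$b_i(h\hat E_j)\le M_j\,b_i(F_i)+M_j^2\,\frac{he_j}{n_j}\,\mathbf 1\{|F_i|<M_jh|\hat E_j|\}.\tag{7}$$

To prove it, note that (4) and (5) give $b_i(h\hat E_j)\le ht_j\epsilon_j$, and consider three cases.

- If the indicator equals one, use $\epsilon_j\le M_je_j/n_j$ from Lemma 1.
- If $b_i(F_i)\ge\epsilon_j$, the first term of (7) suffices.
- Otherwise, (5) gives $\bar b_j(F_i)\le t_j\epsilon_j$. Lemma 1 then gives $h\hat E_j\subset F_i$, and (4) gives $b_i(h\hat E_j)\le b_i(F_i)$.

We now show that $\|\hat S-S\|_2\le Ck^{\gamma_\ell/2}\omega$ whenever $F$ competes in $\mathrm{OPT}_\ell$, where $\gamma_0=0$.

**The reference metric.** For $\ell=0$, take the smallest level $\tau\ge\omega$, so that $\tau\le2\omega$. The common volume $v$ of the $F_i$ satisfies $N/v\le\omega^2$. Hence the type 0 list has $E_i\subset F_i$. It is retained and has total bias at most $\omega$, so Lemma 3 proves the claim. This also covers $\ell=1$ when $d=1$, since there is then only one metric.

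In the remaining cases, take the smallest level with

$$\tau^2\ge k^{\gamma_\ell}\max\{\omega^2,\hat V\}.$$

By (6), $\|\tau\|_2\le Ck^{\gamma_\ell/2}\omega$. The type $\ell$ list is retained, because

$$\sum_{i\in I}|E_i|^{-1}\le k^{\gamma_\ell}\hat V+2\tau^2\le3\tau^2.$$

Write its ellipsoids as $h_j\hat E_j$ with $h_j\le1$, and put $\mathsf B_j=\sum_{i\in J_j}b_i(h_j\hat E_j)$. The level and the list depend only on the states and the observations in $I'$. By Lemma 3, it suffices to prove

$$\Big\|\sum_j\mathsf B_j\Big\|_2\le Ck^{\gamma_\ell/2}\omega.\tag{8}$$

Let $\eta=k^{-1/(d+2)}$, so that $k^{\gamma_1}=\eta^{-(d-1)}=k\eta^3$.

**A common bandwidth.** Let $\ell=1$, $d\ge2$, and $|F_i|=v$ for all $i$. Put $y_j=v/|\hat E_j|$. Since $\tau^2\ge k^{\gamma_1}\omega^2$ and $\omega^2\ge N/v$,

$$h_j^d\le\eta^{d-1}y_j,\qquad e_j^2=n_jy_j/v\le y_j\omega^2n_j/N.$$

The indicator in (7) is nonzero only if $y_j<M_jh_j$. In that case $h_j^{d-1}\le M_j\eta^{d-1}$, so $h_j\le M_j\eta$ and $y_j\le M_j^2\eta$. Therefore

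$$\mathsf B_j\le M_j\beta_j+M_j^4\eta^{3/2}\omega\sqrt{n_j/N}.$$

Since $\sum_j\sqrt{n_j/N}\le\sqrt{2k}$, Minkowski's inequality gives (8).

**A local bandwidth.** Let $\ell=2$ and put $x_j=ke_j^2/\omega^2$. Then

$$h_j^d=\min\{k^{-\gamma_2},\,ke_j^2/\tau^2\}\le k^{-\gamma_2}\min\{1,x_j\}.\tag{9}$$

The number of nonzero indicators in block $j$ is at most $\min\{n_j,\,M_jh_j|\hat E_j|V_j\}$. Summing (7) gives

$$\begin{aligned}\mathsf B_j&\le M_j\beta_j+M_j^3\min\Big\{h_je_j,\ \frac{h_j^2V_j}{e_j}\Big\}\\&\le M_j\beta_j+M_j^3\Big(\frac1k+\frac{V_j}{\omega^2}\Big)\,\omega\sqrt k\,\min\Big\{h_j\sqrt{x_j},\ \frac{h_j^2}{\sqrt{x_j}}\Big\}.\end{aligned}\tag{10}$$

The last minimum is at most $k^{(\gamma_2-1)/2}$, as the following two cases show.

- If $d\le4$, then $2/d\ge1/2$ and $\gamma_2=d/(d+4)$. By (9), $h_j^2/\sqrt{x_j}\le k^{-2/(d+4)}=k^{(\gamma_2-1)/2}$.
- If $d>4$, then $\gamma_2=\gamma_1$, and (9) gives $h_j\le\eta(x_j/\eta)^{1/d}$. For $x_j\le\eta$ we get $h_j\sqrt{x_j}\le\eta^{3/2}$. For $x_j>\eta$ we get $h_j^2/\sqrt{x_j}\le\eta^{3/2}(x_j/\eta)^{2/d-1/2}\le\eta^{3/2}$. Finally, $\eta^{3/2}=k^{(\gamma_2-1)/2}$.

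Since $\sum_j(1/k+V_j/\omega^2)\le3$, (10) and Minkowski's inequality give (8).

**Averaging over the states.** The same bounds hold for $\hat S'$. Now remove the conditioning. The average $N^{-1}\sum_if(s_i,0)$ estimates $\rho$ with MSE at most $R^2/N$. Moreover, by (2) and $|F(s)|\le1$,

$$\mathbb E\omega^2\le2N^2\big(\mathbb E\,b(s,F(s))\big)^2+8R^2N+2N\,\mathbb E|F(s)|^{-1}\le CN^2\operatorname{MSE}(\hat\rho_F).$$

Since $\operatorname{MSE}(\hat\rho_F)\ge c/N$, we conclude that $\operatorname{MSE}(\hat\rho)\le Ck^{\gamma_\ell}\operatorname{MSE}(\hat\rho_F)$. Taking the infimum over $F$ proves the theorem. ∎

### B.3 Proof of Theorem 2

We construct two priors on concave rewards. They produce nearly the same data and have different policy values, and every reward they generate has a field with zero bias.

**Ridge profiles.** Choose $\chi\in C_c^\infty((-2,2))$ with $\chi(x)=x^d/d!$ on $[-1,1]$, and let $\psi=\chi^{(d)}$. Define $\varphi_0$ by $\varphi_0''=|\psi''|$ and $\varphi_0(0)=\varphi_0'(0)=0$. Put $\varphi_1=\varphi_0+\psi$. For $\iota\in\{0,1\}$, the function $\varphi_\iota$ is convex, Lipschitz, and equal to $\iota$ on $[-1,1]$.

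For $0<h\le1$ and a unit vector $\theta$, set

$$G_\theta^\iota(u)=h\varphi_\iota(\theta^\top u/h),\qquad \Psi_\theta(u)=G^1_\theta(u)-G^0_\theta(u)=h\psi(\theta^\top u/h).$$

These functions are bounded by $C$ on $2B$. Inner products below are taken in $L^2(p)$. We claim that, for independent uniform unit vectors $\theta,\theta'$,

$$\mathbb E|\langle\Psi_\theta,\Psi_{\theta'}\rangle|\le Ch^{d+2}.\tag{11}$$

The slab $\{|\theta^\top u|\le2h\}\cap2B$ has measure at most $Ch$, so $|\langle\Psi_\theta,\Psi_{\theta'}\rangle|\le Ch^3$. This proves (11) for $d=1$.

For $d\ge2$, let $\varsigma$ be the sine of the angle between $\theta$ and $\theta'$, which is almost surely positive. There is a unit vector $z\perp\theta'$ with $z^\top\theta=\varsigma$, and

$$\psi(\theta^\top u/h)=(h/\varsigma)^d\,\partial_z^d\big[\chi(\theta^\top u/h)\big].$$

Integrate by parts $d$ times along $z$. Since $\Psi_{\theta'}$ is constant in that direction, all derivatives fall on $p$. Together with the slab bound, this gives

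$$|\langle\Psi_\theta,\Psi_{\theta'}\rangle|\le Ch^3\min\{1,(h/\varsigma)^d\}.$$

Now use $\mathbb P(\varsigma\le x)\le Cx^{d-1}$ and sum over dyadic ranges of $\varsigma/h$ to obtain (11).

**The priors.** We first specify the state distribution and an amplitude $\vartheta(s)\in[0,1]$.

- For $\mathcal P_{\mathcal S}$, let $s$ be uniform on $k$ states, each regarded as a cell, and let $\vartheta=1$ on them. The mean reward is zero at all other states.
- For $\mathcal P_\alpha$, let $s$ be uniform on $[0,1]^D$, and let $\vartheta(s)$ be $n_0$ times the distance from $s$ to the boundary of its cube.

In both cases each cell has probability $1/k$. The conditional means of $\vartheta$ and $\vartheta^2$ in a cell are constants $\vartheta_1,\vartheta_2\in(0,1]$ that do not depend on the cell, $k$ or $N$.

We use two choices of parameters:

$$\text{(a)}\quad h=k^{-1/(d+2)},\ \ q=\tfrac12;\qquad\qquad\text{(b)}\quad h=k^{-1/(d+4)},\ \ q=\tfrac h2.$$

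Both satisfy

$$q\le\tfrac12,\qquad kq\ge\tfrac12,\qquad kq^2h^{d+2}=\tfrac14.\tag{12}$$

Let $\mu_\iota$ be the law of a function that is zero with probability $1-q$ and is otherwise $G_\theta^\iota$ with uniform $\theta$. In the second case we call the draw *active*. Under prior $\iota$, draw $G_1,\dots,G_k$ independently from $\mu_\iota$. Let $u\sim p$ independently of $s$, and let $r\in\{-1,1\}$ have mean

$$f(s,u)=-\delta\,\vartheta(s)G_j(u)\quad\text{for }s\text{ in cell }j,\qquad \delta=c_0\sqrt{k/N}.$$

These rewards are concave. For small $c_0$ we have $|f|\le1/2$, since $k\le N$. In the Hölder case,

$$|f(s,u)-f(s',u)|\le C\delta\min\{1,n_0\|s-s'\|\}\le Cc_0\|s-s'\|^\alpha,$$

because $\vartheta$ vanishes on cell boundaries and $n_0^{2\alpha+D}\le N$. For small $c_0$, both priors are therefore supported on the required class.

**The mixtures are close.** Let $\mathbb P_\iota$ be the law of the data under prior $\iota$. The pairs $(s_i,u_i)$ have the same law under both. Given these pairs, the rewards in different cells are independent. Relative to independent fair signs, the likelihood of the rewards in cell $j$ is

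$$\mathcal L_\iota=\int\prod_{i:\,s_i\in\text{cell }j}\{1-r_i\delta\vartheta(s_i)G(u_i)\}\,d\mu_\iota(G)\ \ge\ 1-q\ \ge\ \tfrac12 .$$

Write $\mathbb E_*$ for expectation with fair signs and the given law of the pairs. The conditional KL divergence adds over cells and is bounded in each cell by the $\chi^2$ divergence. Hence

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le2k\,\mathbb E_*(\mathcal L_1-\mathcal L_0)^2.$$

Let $\nu=\mu_1-\mu_0$, which has total mass zero. Independence of the $N$ observations under $\mathbb E_*$ and the binomial theorem give

$$\begin{aligned}\mathbb E_*(\mathcal L_1-\mathcal L_0)^2&=\iint\Big(1+\frac{c_0^2\vartheta_2}N\langle G,G'\rangle\Big)^Nd\nu(G)\,d\nu(G')\\&\le\sum_{m\ge1}\frac{c_0^{2m}}{m!}\Big\|\int G^{\otimes m}d\nu(G)\Big\|^2.\end{aligned}$$

By telescoping,

$$\int G^{\otimes m}d\nu(G)=q\sum_{l=0}^{m-1}\mathbb E_\theta\big[(G_\theta^1)^{\otimes l}\otimes\Psi_\theta\otimes(G_\theta^0)^{\otimes(m-1-l)}\big].$$

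Each expectation in this sum has squared norm at most $C^{m-1}\mathbb E|\langle\Psi_\theta,\Psi_{\theta'}\rangle|$. By (11) and (12), for $c_0\le1$,

$$\operatorname{KL}(\mathbb P_1\|\mathbb P_0)\le2kq^2h^{d+2}\sum_{m\ge1}\frac{m^2(Cc_0^2)^m}{m!}\le Cc_0^2.$$

By Pinsker's inequality, we can fix $c_0$ so small that the total variation distance is at most $1/24$.

**The values are separated.** Under prior 0, $\rho=0$. Under prior 1, $\rho=-\delta\vartheta_1hJ/k$, where $J\sim\operatorname{Bin}(k,q)$ counts the active cells. Since $\mathbb EJ^2\le3(kq)^2$, the Paley–Zygmund inequality gives $\mathbb P(J\ge kq/2)\ge1/12$.

Put $\Delta=\delta\vartheta_1hq/2$. For any estimator $\tilde\rho$,

$$\mathbb P_0(|\tilde\rho|\ge\Delta/2)+\mathbb P_1(|\tilde\rho|<\Delta/2,\ J\ge kq/2)\ge1-\tfrac1{24}-\tfrac{11}{12}=\tfrac1{24}.$$

On each of these two events the error is at least $\Delta/2$. Under one of the priors, the average MSE is therefore at least

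$$\frac{\Delta^2}{192}\ge\frac{c\,kq^2h^2}N=\frac c{4Nh^d}.\tag{13}$$

**The benchmarks are small.** In an active cell with direction $\theta$, use the ellipsoid with semi-axis $h$ along $\theta$ and all other semi-axes equal to one. It has volume $h$, and $f(s,\cdot)$ is constant on it, so its bias is zero. In an inactive cell every ellipsoid has zero bias.

Using volume $h$ in every cell gives $\mathrm{OPT}_1\le C/(Nh)$. With choice (a), (13) yields

$$\operatorname{Price}_2\ge\operatorname{Price}_1\ge ch^{-(d-1)}=ck^{(d-1)/(d+2)}.$$

Using $B$ in the inactive cells gives $\mathrm{OPT}_2\le CN^{-1}\{1+J/(kh)\}$. With choice (b), this bound has mean at most $C/N$ under either prior. If an estimator satisfies $\operatorname{MSE}\le\Gamma\cdot\mathrm{OPT}_2$ on the whole class, its average MSE is thus at most $C\Gamma/N$. Comparing with (13) gives

$$\operatorname{Price}_2\ge ch^{-d}=ck^{d/(d+4)}.$$

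The last two displays prove both lower bounds, and Theorem 1 supplies the matching upper bounds. ∎
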